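# Scaling Does Not Extend to Unimodal Regression: Tight Bounds for Separable Convex Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja and Orlin used scaling to minimize a separable convex function over the integer chain $0\le x_1\le\dots\le x_n\le U$ in $O(n\log U)$ time, a factor of $n$ faster than the Pool Adjacent Violators (PAV) algorithm. The PAV algorithm, however, also solves every prefix of the chain, and hence the *unimodal* problem, in which the solution rises and then falls. We show that the speedup cannot be extended to these problems when the costs are accessed by evaluation. For all $n,U\ge16$, each requires $\Theta(n\min\{n,U\}\log(2+U/n))$ evaluations, with or without randomization. For a range $U=O(n^3)$, the unimodal problem needs $\Omega(n^2)$ evaluations even for unweighted real data and a single unknown smooth loss arbitrarily close to the squared loss. We also study unimodal solutions within $\epsilon n$ of optimal, when $U\ge n$ and the slope of each cost varies by at most $1/U$. In explicit ranges of $\epsilon$, the deterministic evaluation complexity is $\Theta(n/\sqrt\epsilon)$, and the randomized complexity is $n^{3/4}/\sqrt\epsilon$ up to factors logarithmic in $n$ and $U$.

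## 1. INTRODUCTION

Let $C_1,\dots,C_n$ be convex functions on $\{0,1,\dots,U\}$. The subject of this paper is the following problem in integer variables:

$$\text{Minimize }\sum_{j=1}^n C_j(x_j)\tag{1a}$$

subject to $0\le x_j\le U$ for all $j$, and

$$x_1\le\dots\le x_k\ge\dots\ge x_n\quad\text{for some }k.\tag{1b}$$

We call (1) the *unimodal problem*, and $k$ a *mode* of $x$. Prescribing $k=n$ gives the generalized isotonic regression problem of Ahuja and Orlin [2001], which we call the *chain problem*. The *prefix problem* concerns the chain problems on $x_1,\dots,x_k$ for all $k=1,\dots,n$. Its *value version* asks for their optimal costs $f(1),\dots,f(n)$. Its *level version* asks, for each $k$, for the value of $x_k$ in some optimal solution of the $k$th problem.

The unimodal problem arises when a response increases up to an unknown point and then declines (see, for example, Frisén [1986] and Geng and Shi [1990]). The prefix problem arises when data come in over time. Ahuja and Orlin illustrate the chain problem by the correction of noisy readings of a fuel tank. An operator who wants an estimate of the current fuel level after every reading must solve the level version.

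Stout [2008] showed that two prefix computations solve the unimodal problem, and obtained running times of $O(n)$ for the squared loss and $O(n\log n)$ for the absolute loss. For general convex costs, the best bounds known to us are $O(nU)$ by dynamic programming and $O(n^2\log U)$ by the PAV algorithm (Strömberg [1991]; Best, Chakravarti, and Ubhaya [2000]). For the chain problem alone, Ahuja and Orlin [2001] and Hochbaum and Queyranne [2003] obtain $O(n\log U)$. The lower bounds known to us are nearly linear in $n$. They come from $n$ independent searches, or from sorting (see Stout [2008] and Kolmogorov, Pock, and Rolínek [2016]). They leave open whether the factor of $n$ can also be saved for the prefix and unimodal problems.

In this paper, we show that it cannot. Let

$$Q(n,U)=n\,\min\{n,U\}\,\log(2+U/n).$$

Section 3 gives a variant of the PAV algorithm that solves both problems in $O(Q(n,U))$ time. Section 4 contains our main result: for $n,U\ge16$, every algorithm, even a randomized one, needs $\Omega(Q(n,U))$ evaluations. In particular, the original PAV bound is optimal for these problems, including its logarithm, whenever $U\ge n^{1+\gamma}$ for a fixed $\gamma>0$. In that range, one cannot improve by more than a constant factor on running the scaling algorithm afresh for every possible mode.

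Section 5 treats two special cases of the unimodal problem. In the first, the costs are translates of one unknown, nearly quadratic loss, and $\Omega(n^2)$ evaluations are still needed. In the second, the slopes have bounded variation and an approximate solution suffices. Here we determine the deterministic and randomized exponents, which differ.

## 2. PRELIMINARIES

This section fixes the model and collects the facts we use about chains.

**Model of Computation:**

An algorithm knows $n$ and $U$, and learns about the costs only through *evaluations* of $C_j(t)$ at pairs $(j,t)$ of its choice. We count evaluations in the worst case. A randomized algorithm must succeed with probability at least $2/3$ on every instance. The lower bounds allow unlimited other computation. In running times, an evaluation or an arithmetic operation takes $O(1)$ time.

The *slopes* of $C_j$ are the differences $C_j(t+1)-C_j(t)$, and convexity means that they are nondecreasing. Linear interpolation extends $C_j$ to a convex function on $[0,U]$. A value or one-sided derivative of this extension can be found from two evaluations, so allowing such queries changes our bounds only by constant factors.

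**Splits:**

A vector satisfies (1b) if and only if, for some *split* $s\in\{0,\dots,n\}$, it is nondecreasing on $[1,s]$ and nonincreasing on $[s+1,n]$. For a fixed split, the two sides are independent chain problems.

**Blocks:**

A *block* is an interval $[p,q]$ of indices. Let $F(p,q,\theta)=\sum_{j=p}^qC_j(\theta)$, and let $\theta_{pq}$ be its least minimizer. We use two known results (Best, Chakravarti, and Ubhaya [2000]; Ahuja and Orlin [2001]).

**Lemma 1.** *(a) Start from singleton blocks, and merge adjacent blocks $[p,q]$ and $[q+1,r]$ with $\theta_{pq}>\theta_{q+1,r}$, in any order, until no such pair remains. Giving each block $[p,q]$ the value $\theta_{pq}$ then solves the chain problem. (b) The scaling algorithm solves the chain problem in $O(n\log U)$ time.*

**Clipping:**

To *clip* a vector to $[a,b]$ is to replace each coordinate by the nearest point of $[a,b]$. The next fact is also standard.

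**Lemma 2.** *Let $y$ solve the chain problem, and let $0\le a\le b\le U$ be integers. The clipped vector $y'$ solves the chain problem with the added bounds $a\le x_j\le b$.*

**Proof:** Let $z$ be feasible for the bounded problem, and put $w=z+(y-y')$, which is nondecreasing. The numbers $y'_j$ and $w_j$ lie between $y_j$ and $z_j$, and their sum is $y_j+z_j$. Hence $C_j(y'_j)+C_j(w_j)\le C_j(y_j)+C_j(z_j)$. Since $w$ is feasible for the chain problem, it costs at least as much as $y$. Thus $y'$ costs no more than $z$. ■

## 3. THE TABULATED PAV ALGORITHM

Figure 1 runs the PAV algorithm from left to right, with a table that all searches for the numbers $\theta_{pq}$ share. Call the multiples of $\lceil U/n\rceil$ in $[0,U-1]$ *grid points*. There are at most $\min\{n,U\}$ of them.

```
algorithm tabulated PAV;
begin
  tabulate F(1,q,t) and F(1,q,t+1) for all q and all grid points t;
  f(0) := 0; create an empty stack of blocks;
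  for k := 1 to n do
  begin
    p := k; compute θ(p,k);
    while the stack has a top block [i,p-1] with θ(i,p-1) > θ(p,k) do
      begin pop this block; p := i; compute θ(p,k); end;
    push [p,k]; f(k) := f(p-1) + F(p,k,θ(p,k));
    report f(k) and θ(p,k), and record p;
  end;
end;
```

**Figure 1. The tabulated PAV algorithm.**

By Lemma 1(a), the stack after step $k$ solves the $k$th chain problem. The blocks below $[p,k]$ are those present after step $p-1$, which justifies the formula for $f(k)$.

We next bound the running time. The table takes $O(n\min\{n,U\})$ time, and fewer than $2n$ blocks are ever formed. The number $\theta_{pq}$ is the least $t$ with $F(p,q,t+1)\ge F(p,q,t)$, or $U$ if there is none. At a grid point, the table decides this inequality in $O(1)$ time. A binary search over the grid therefore leaves at most $\lceil U/n\rceil$ candidates. If $U\le n$, the table contains every value we need. Otherwise, $O(\log(2+U/n))$ further steps of $O(n)$ time each finish the block.

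For the unimodal problem, we run the algorithm on the sequence and on its reversal, choose the best split, and recover the solution from the recorded blocks. This proves the following theorem.

**Theorem 1.** *The unimodal problem and both versions of the prefix problem can be solved deterministically in $O(Q(n,U))$ time.*

## 4. A MATCHING LOWER BOUND

We first show that $O(K)$ variables with known linear costs can force an algorithm to minimize the same sum of $m$ functions on $K$ different parts of the range. We then construct functions for which each part needs a full search, at a price of $\Omega(m)$ evaluations per step.

**Embedding Many Searches:**

Fix integers $0=b_0<b_1<\dots<b_K=U$, and call $[b_{k-1},b_k]$ *region* $k$. We call $P_1,\dots,P_m$ *admissible* if each $P_j$ is convex on every region and has all its slopes in $[-\frac12,\frac12]$. Write $P=\sum_jP_j$, and define

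$$\lambda_k(t)=\sum_{i=1}^{k-1}(t-b_i),\qquad h(t)=\max_{1\le k\le K}\lambda_k(t),\qquad D_j=h+P_j.$$

On region $k$, the function $h$ equals $\lambda_k$ and has slope $k-1$. Hence each $D_j$ is convex on the whole range, with slopes in $[-\frac12,K-\frac12]$.

Take $2K+m$ variables in the order $x=(y_0,\dots,y_{2K-1},z_1,\dots,z_m)$, and let $y_{2K}$ be another name for $z_1$. For $1\le k\le K$, put

$$u_k=y_{2k-1}-y_{2k-2},\quad d_k=y_{2k-1}-y_{2k},\quad \alpha_k=2K+\frac{\lambda_k(U)}U,\quad \beta_k=2K-k+1.$$

Consider the objective

$$\sum_{j=1}^mD_j(z_j)+mG(x),\qquad G(x)=4KU-\sum_{k=1}^K(\alpha_ku_k+\beta_kd_k)-2Kz_m.\tag{2}$$

Since $G$ is affine, (2) is separable and convex. Evaluating one of its costs requires at most one value of one $P_j$.

**Lemma 3.** *Every unimodal $x$ has objective value (2) at least $P(z_m)$. For each $t\in\{0,\dots,U\}$, some unimodal $x$ with $z_m=t$ has objective value $P(t)$.*

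**Proof:** Let $x$ be unimodal and let $t=z_m$. If we append a zero at each end of $x$, its total rise and total fall both equal its maximum, which is at most $U$. Let $r^+$ and $r^-$ be the total rise and fall within $z_1,\dots,z_m$. Then

$$\sum_i\max\{u_i,0\}\le U-r^+,\qquad \sum_i\max\{d_i,0\}\le U-r^--t.$$

There is a $k$ such that $u_i\le0$ for all $i>k$ and $d_i\le0$ for all $i<k$. Indeed, fix a mode. Take $k=1$ if it is at $y_0$, take $k=K$ if it is among the $z_j$, and otherwise take the $k$ for which it is at $y_{2k-1}$ or $y_{2k}$. The $\alpha_i$ are nondecreasing, the $\beta_i$ are decreasing, and all exceed $K$. Therefore

$$\begin{aligned}G(x)&\ge4KU-\alpha_k(U-r^+)-\beta_k(U-r^--t)-2Kt\\&=-\lambda_k(t)+\alpha_kr^++\beta_kr^-\ \ge\ -h(t)+K(r^++r^-).\end{aligned}$$

Also $|z_j-t|\le r^++r^-$, so $D_j(z_j)\ge h(t)+P_j(t)-K(r^++r^-)$. Substituting in (2) proves the first claim.

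For the second, let $t$ lie in region $k$, and take $x=(0,\dots,0,U,t,\dots,t)$ with $y_{2k-1}=U$. Then $u_k=U$, $d_k=U-t$, and all other $u_i$ and $d_i$ vanish. Thus $G(x)=-\lambda_k(t)=-h(t)$. ■

For the prefix problem, take variables in the order $z_1,\dots,z_m,y_1,\dots,y_{2K}$, with the objective

$$\sum_{j=1}^mD_j(z_j)+mK(z_m-z_1)-m(K-1)z_m+m\sum_iy_i.\tag{3}$$

**Lemma 4.** *Suppose that $P$ has a unique minimizer $t_k$ on region $k$, and that $t_k$ is interior to the region. Then every optimal solution for the first $m+K-k$ variables of (3) ends with the value $t_k$. Its cost is $P(t_k)+m\lambda_k(0)$.*

**Proof:** Consider a nondecreasing vector with $z_m=t$. We have $D_j(z_j)\ge D_j(t)-K(z_m-z_1)$ and $y_i\ge t$. Its cost is therefore at least $\sum_jD_j(t)-m(k-1)t$. Equality holds for the constant vector and fails if some $y_i>t$. This lower bound is convex in $t$ and equals $P(t)+m\lambda_k(0)$ on region $k$. Its unique minimizer is thus $t_k$. ■

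**The Hard Functions:**

Nested intervals are the classical way to hide the minimizer of one convex function (Nemirovski and Yudin [1983]; see also Braun, Guzmán, and Pokutta [2017]). We need each choice of subinterval to be hidden among $m$ summands as well. The lower bounds for sums of Agarwal and Bottou [2015] and Woodworth and Srebro [2016] use many dimensions, whereas we have only one.

Let $n,U\ge16$, and set

$$T=\lfloor\min\{n,U\}/8\rfloor\ge2,\qquad L=\lfloor\log_4(U/(2T))\rfloor\ge1.$$

Take $T$ regions of length $2\cdot4^L$. Any remainder of the range forms one more region, on which all $P_j$ vanish. Thus $K\le T+1$, and $m=n-2K\ge n/2$. Put $B=5m$.

Each of the first $T$ regions carries a complete binary tree of height $L$. A node $v$ of height $i$ has a center $c_v$ and the interval $[c_v-4^i,c_v+4^i]$. The interval of the root is the region, and the children of $v$ have centers $c_v\pm4^{i-1}$.

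Every node receives an *owner* in $\{1,\dots,m\}$, and every internal node receives a *sign* $\sigma_v=\pm1$. All these choices are independent and uniform. The *target path* of a tree starts at the root, goes left at sign $+1$ and right at sign $-1$, and ends at the *target leaf*.

Let $\psi$ and $\phi$ vanish outside $[-4,4]$ and interpolate the following values linearly.

| $y$ | $-4$ | $-2$ | $0$ | $2$ | $4$ |
|---|---|---|---|---|---|
| $\psi(y)$ | $0$ | $-8m$ | $-8m-2$ | $-8m$ | $0$ |
| $\phi(y)$ | $0$ | $-2$ | $0$ | $2$ | $0$ |

For a node $v$ of height $i\ge1$, write $y=(t-c_v)/4^{i-1}$ and define

$$g_{vj}(t)=B^i4^{i-1}\cdot\begin{cases}\psi(y)+m\sigma_v\phi(y)&\text{if $j$ owns $v$,}\\ \psi(y)&\text{otherwise.}\end{cases}$$

For a leaf $v$, let $g_{vj}$ be $-1$ at $c_v$ and zero at all other integers. *Instance* $0$ consists of the functions

$$P_j=\frac1{2B^{L+1}}\sum_vg_{vj}.$$

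For $1\le k\le T$, *instance* $k$ differs in a single value: we set $g_{vj}(c_v)=-2$, where $v$ is the target leaf of tree $k$ and $j$ is its owner.

**Lemma 5.** *All these instances are admissible. On the region of each tree, the unique minimizer of $P$ is the center of the target leaf. The minimum equals a constant $\mu$, independent of the tree, the owners and the signs, except that it is smaller than $\mu$ on region $k$ of instance $k$.*

**Proof:** For $\sigma\in\{-1,0,1\}$, the successive slopes of $\psi+m\sigma\phi$ on $[-4,4]$ are

$$-4m-m\sigma,\qquad-1+m\sigma,\qquad1+m\sigma,\qquad4m-m\sigma.$$

So for a node of height $i$, the slope of $g_{vj}$ decreases only at the two ends of its interval, and by at most $B^{i+1}$ at each. This also holds for leaves.

For $i\ge1$, the slope of $g_{vj}$ increases by $2B^i$ at $y=0$ and by at least $B^i$ at $y=\pm2$. The intervals of the two children are $-2\le y\le0$ and $0\le y\le2$. These increases therefore cover all the decreases caused by the children. Hence $P_j$ is convex on each region. At the ends of a region only the root contributes to the slope, so all slopes lie in $[-\frac12,\frac12]$.

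For $|y|\le2$, we have

$$\sum_jg_{vj}(t)=mB^i4^{i-1}\bigl(|y|+\sigma_vy-8m-2\bigr).$$

On the interval of the child selected by $\sigma_v$, this is a constant depending only on $m$ and $i$. Thus, on the interval of the target leaf, the proper ancestors contribute fixed constants, the leaf contributes a strict minimum at its center, and all other nodes contribute zero. The remaining claims follow by convexity. ■

**The Cost of Finding a Target Leaf:**

We give the algorithm a stronger kind of query. A *probe* specifies an index $j$ and a root-to-leaf path. Its answer lists the nodes of the path that $j$ owns, with the signs of the internal ones. These nodes become *exposed*. The nodes whose intervals contain $t$ in their interiors lie on one path, so a single probe determines $P_j(t)$ in instance $0$.

**Lemma 6.** *Suppose that an algorithm makes a (random) number $q_k$ of probes in tree $k$.*

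*(a) The expected number of exposed nodes on the target path of tree $k$ is at most $8E[q_k]/m$.*

*(b) The target leaf of tree $k$ is exposed with probability at most $24E[q_k]/(m(L+1))$.*

**Proof:** We may fix the random choices of the algorithm. A probe with index $j$ *tests* $v$ if $v$ is an unexposed node of its path and no earlier probe with index $j$ has passed through $v$.

Suppose that certain tests are *counted*, by a rule that depends only on the signs and the earlier answers. Suppose also that the counted tests of each node form an initial segment of its tests. We claim that

$$E[\text{nodes exposed by counted tests}]\le\frac4m\,E[\text{counted tests}].\tag{4}$$

Given all the signs and the earlier answers, the owner of an unexposed node is uniform among the indices not yet tried there. Each of the first $\lceil m/2\rceil$ tests of a node therefore exposes it with conditional probability at most $2/m$. A node exposed by a later counted test has received more than $m/2$ counted tests. Each of the two cases contributes at most half the right side of (4), which proves the claim.

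Given only the earlier answers, the signs of the unexposed nodes are independent and uniform. A node with $s$ unexposed proper ancestors thus lies on the target path with conditional probability at most $2^{-s}$. The unexposed nodes on the path of a probe have distinct values of $s$. Hence a probe tests at most $\sum_s2^{-s}\le2$ nodes of the target path in expectation. Counting these tests in (4) gives (a).

For (b), count the tests of the target leaf that are made while at least $L/2$ of its proper ancestors are unexposed. Their expected number is at most $2^{-L/2}E[q_k]\le2E[q_k]/(L+1)$. By (4), they expose the leaf with probability at most $8E[q_k]/(m(L+1))$. If any other test exposes the leaf, then at least $(L+1)/2$ nodes of the target path are exposed. By (a) and Markov's inequality, this has probability at most $16E[q_k]/(m(L+1))$. ■

We now consider an algorithm that makes at most $q$ evaluations. Suppose first that it solves the unimodal problem or the value version of the prefix problem, and apply it to (2) or (3), respectively. By Lemmas 3–5, a correct answer on instance $k\ge1$ identifies $k$. In the first case, $z_m$ is interior to region $k$. In the second, the reported costs show which region has minimum below $\mu$. We may therefore regard each answer as naming at most one tree.

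Run the algorithm on instance $0$, simulating its evaluations by probes. The run on instance $k$ is identical unless the target leaf of tree $k$ is exposed. Hence, in the run on instance $0$,

$$\Pr[\text{tree $k$ is named}]+\Pr[\text{its target leaf is exposed}]\ge2/3.$$

Summing over $k$ and using Lemma 6(b), we obtain $1+24q/(m(L+1))\ge2T/3$. Since $T\ge2$, it follows that $q\ge mT(L+1)/144$.

Suppose next that the algorithm solves the level version. By Lemmas 4 and 5, on instance $0$ it must report the target leaf of every tree. A reported leaf with an unexposed proper ancestor is correct with conditional probability at most $1/2$. So, for each $k$, all $L$ proper ancestors of the target leaf are exposed with probability at least $1/6$. Lemma 6(a) gives $E[q_k]\ge mL/48$, and hence $q\ge mTL/48$.

Finally, $m\ge n/2$, $T=\Omega(\min\{n,U\})$, and $L=\Omega(\log(2+U/n))$. We have proved our main result.

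**Theorem 2.** *Let $n,U\ge16$. Every deterministic or randomized algorithm for the unimodal problem, or for either version of the prefix problem, needs $\Omega(Q(n,U))$ evaluations. Thus Theorem 1 is optimal up to a constant factor.*

After multiplication by $2B^{L+1}U$, the costs in this proof are integers of $O(\log n\log U)$ bits. The same proof with $L=1$ gives the bound $\Omega(n\min\{n,U\})$ for integer costs bounded by a polynomial in $n$ and $U$.

## 5. SPECIAL CASES OF THE UNIMODAL PROBLEM

**A Single Loss Function:**

In regression, one often has $C_j(t)=\rho(t-a_j)$ for known data $a_j$ and one loss $\rho$. The squared loss can be handled in linear time. We show that arbitrarily small unknown perturbations of it need quadratically many evaluations. The idea is to construct a least squares instance with many optimal solutions.

We use the rounding property of Goldstein and Kruskal [1976]. If $y$ is the real least squares fit to $a$ on a chain, every feasible $x$ satisfies

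$$\|x-a\|^2\ge\|y-a\|^2+\|x-y\|^2,$$

with equality when $x$ is constant on the blocks of $y$. Rounding $y$ therefore gives an integer optimum, which is unique if no coordinate of $y$ lies halfway between integers.

Let $n\ge8$, $K=\lfloor n/4\rfloor$, $m=n-2K+1>n/2$, and $R=100n^3$. We translate the range to $[-R,R]$. Choose $a_1>\dots>a_m$ in $(n+0.2,\,n+0.4)$ with an irrational mean $H$. For $1\le k\le K$, let $\theta_k$ be the integer nearest to

$$\mu_k=\frac{mH}{m+2k-2}.$$

Since $\mu_k-\mu_{k+1}>2mH/n^2>1$, the $\theta_k$ are distinct. Put

$$e_k=2mH\theta_k-(m+2k-2)\theta_k^2,\qquad w_k=R-\frac{e_k}{2R}.$$

Then $0\le e_k\le mH^2\le4n^3$, so $R-0.02\le w_k\le R$. The full data sequence is

$$a=(a_1,\dots,a_m,\ w_1,-w_1,\ \dots,\ w_{K-1},-w_{K-1},\ w_K).$$

Least squares maximizes the *gain* $\sum_j(2a_jx_j-x_j^2)$. Let $x^k$ equal $R$ at the position of $w_k$, equal $\theta_k$ before it, and equal zero after it. Its gain is $e_k+2w_kR-R^2=R^2$.

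**Lemma 7.** *The optimal integer unimodal least squares fits to $a$ are exactly $x^1,\dots,x^K$.*

**Proof:** The data before $w_k$ have mean $\mu_k$, and each of their initial segments has mean at least $\mu_k$. Their nondecreasing fit is therefore the constant $\mu_k$. The data after $w_k$ form pairs $(-w_i,w_{i+1})$, and a nonincreasing fit pools each pair. All its values thus lie in $[-0.01,0.01]$. If $w_k$ is added to either side, it remains a singleton block. By rounding, $x^k$ is the unique optimum for the splits immediately before and after $w_k$. This covers all splits $s\ge m$.

For a split $s<m$, the nonincreasing fit to $a_{s+1},\dots,a_m,w_1$ pools $a_m$ with $w_1$. Its values exceed $n$, so it is not pooled with the later data, whose fit again rounds to zero. The optimal integer gain for this split is therefore at most

$$\sum_{j<m}a_j^2+\tfrac12(a_m+w_1)^2\le4n^3+\tfrac12(R+2n)^2<R^2.\qquad■$$

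Consider the $2mK$ numbers $\pm(\theta_k-a_j)$, where $j\le m$ and $k\le K$. Their fractional parts, together with the distinctness of the $\theta_k$, show that they are distinct. They also show that a residual $t-a_i$, with $t$ an integer, equals $\pm(\theta_k-a_j)$ only when $i=j$ and $t=\theta_k$.

Choose disjoint neighborhoods of these numbers that contain no other possible residual. Obtain $\rho_{jk}$ from $r^2$ by subtracting a small, smooth, even bump that is positive at $\pm(\theta_k-a_j)$ and supported in their two neighborhoods. This lowers $C_j(\theta_k)$ and changes no other cost at an integer. By Lemma 7, $x^k$ becomes the unique optimum.

Now choose $(j,k)$ uniformly. An algorithm behaves as it does for the loss $r^2$ unless it queries one of the two chosen neighborhoods. With $q$ evaluations, it succeeds with probability at most $q/(mK)+1/K$. Since $K\ge2$, we need $q\ge mK/6$. This gives the following theorem.

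**Theorem 3.** *For each $n\ge8$ and $U=200n^3$, there are real data $a_1,\dots,a_n\in[0,U]$ with the following property. For every $\gamma>0$, any randomized algorithm that solves the unimodal problem with $C_j(t)=\rho(t-a_j)$, for all smooth even convex $\rho$ with $|\rho''-2|\le\gamma$, needs $\Omega(n^2)$ evaluations of $\rho$. This holds even if $\rho$ may be evaluated at arbitrary real points.*

**Approximate Solutions:**

We call a unimodal vector *$\epsilon$-optimal* if its cost exceeds the optimum by at most $\epsilon n$, where $0<\epsilon\le1$. From here on we count only evaluations, and we fix the scale of the costs as follows.

**Assumption 1.** The largest and smallest slopes of each $C_j$ differ by at most $1/U$.

Up to a constant factor, this covers $C_j(t)=\rho_j(t/U)$ for convex functions $\rho_j$ on $[0,1]$ with uniformly bounded first or second derivatives. It does not restrict linear terms, and our lower bounds use large ones.

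The next lemma is a version of the known bounds for approximating a convex function by bisection (see Rote [1992]).

**Lemma 8.** *Under Assumption 1, for $0<\delta\le1$, a deterministic procedure with $O(\delta^{-1/2})$ evaluations finds a function $\tilde C_j$ with $0\le\tilde C_j-C_j\le\delta$.*

**Proof:** Start with $[0,U]$. Given an interval $[a,b]$ with $b-a\ge2$, split it at $c=\lfloor(a+b)/2\rfloor$ if its chord exceeds $C_j(c)$ by more than $\delta/3$. Let $\tilde C_j$ consist of the chords of the final intervals. The gap between a chord and $C_j$ is concave and nonnegative, and $c$ lies in the middle third. The gap is therefore at most three times its value at $c$, which proves the error bound.

An interval split at depth $i$ has length at most $2U/2^i$, so the slope increases within it by more than $\delta2^i/(6U)$. Hence at most $\min\{2^i,\,6/(\delta2^i)\}$ intervals are split at depth $i$. The sum over $i$ is $O(\delta^{-1/2})$. ■

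Taking $\delta=\epsilon$ and minimizing $\sum_j\tilde C_j(x_j)$ gives an $\epsilon$-optimal solution with $O(n/\sqrt\epsilon)$ evaluations.

For the lower bounds, let $U\ge n$, $4\le K\le n/4$, and $m=n-2K$. Put $W=\lfloor U/K\rfloor$, and take $b_k=kW$ for $k<K$. Given a matrix of entries $s_{jk}\in[-1,1]$, with $m$ rows and columns $0,\dots,K$, let $P_j$ interpolate the values $P_j(b_k)=Ws_{jk}/4$ linearly. These functions are admissible, and the objective (2) divided by $KU$ satisfies Assumption 1.

An evaluation is determined by at most two entries of the matrix, which we reveal to the algorithm. We say that a solution *names* the two columns at the ends of the first region containing $z_m$. Since $W\ge U/(2K)$, Lemma 3 yields the following.

**Property 1.** *Suppose that one column has sum $-S$, where $S/(8K^2)>\epsilon n$, and all other columns have sum zero. Then every $\epsilon$-optimal solution names that column.*

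Let $n^{-2}\le\epsilon\le1/576$ and $K=\lfloor\epsilon^{-1/2}/6\rfloor$. Run a deterministic algorithm on the zero matrix, and suppose that it makes at most $mK/8$ evaluations. At most $K/2$ columns have $m/2$ or more entries revealed. At least three columns remain, and one of them is not named. Change its unrevealed entries to $-1$. The run is unchanged, but $S/(8K^2)\ge n/(32K^2)>\epsilon n$, so the answer is not $\epsilon$-optimal. We obtain the following theorem.

**Theorem 4.** *Under Assumption 1, if $U\ge n$ and $n^{-2}\le\epsilon\le1/576$, then $\Theta(n/\sqrt\epsilon)$ evaluations are necessary and sufficient to find an $\epsilon$-optimal solution deterministically.*

We next show that randomization helps. The scaling algorithm first reduces the problem to a small set of candidates. We then estimate their costs by the multilevel method of Heinrich and Sindambiwe [1999] for parametric integration, with randomized levels as in Rhee and Glynn [2015].

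Build a balanced binary tree on the indices $1,\dots,n$. For the index interval of each node, compute an optimal nondecreasing solution and an optimal nonincreasing solution. By Lemma 1(b), this takes $O(n\log n\log U)$ evaluations.

For each split, partition its two sides into $O(\log n)$ intervals of the tree. On each interval, take the stored solution of the appropriate direction, clipped to arbitrary integer bounds. Let $X$ be the set of unimodal vectors obtained in this way. Then

$$\Lambda=\ln(12|X|)=O(\log n\log U).$$

Moreover, $X$ contains an optimal solution. To see this, take any optimum and a split for it. On each interval of the partition, substitute the stored solution, clipped to the range of the optimum on that interval. Both sides remain monotone, and by Lemma 2 the cost does not increase.

Put $\delta=\min\{1,\epsilon\sqrt{n/(192\Lambda)}\}$, and let $J\ge0$ be the least integer with $\delta4^{-J}\le\epsilon/2$. Let $C_j^i$ be the approximation from Lemma 8 with tolerance $\delta4^{-i}$. Draw independent variables $\xi_{ji}\in\{0,1\}$ with means $4^{-i}$, and return a vector of $X$ that minimizes

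$$\hat C(x)=\sum_{j=1}^n\Bigl[C_j^0(x_j)+\sum_{i=1}^J4^i\xi_{ji}\bigl(C_j^i(x_j)-C_j^{i-1}(x_j)\bigr)\Bigr].$$

We compute a difference only when $\xi_{ji}=1$. The expected number of evaluations for $\hat C$ is therefore $O(n\delta^{-1/2}\sum_i4^{-i}2^i)=O(n\delta^{-1/2})$.

For fixed $x$, the mean of $\hat C(x)$ exceeds the true cost by an amount in $[0,\epsilon n/2]$. If $J=0$, there is no randomness. Otherwise $\epsilon<2\delta$. The centered random terms are independent and bounded by $4\delta$, and their total variance is at most $n\sum_{i\ge1}16\delta^24^{-i}=16n\delta^2/3$. Bernstein's inequality gives

$$\Pr\Bigl[\,|\hat C(x)-E\hat C(x)|>\frac{\epsilon n}4\Bigr]\le2\exp\Bigl(-\frac{\epsilon^2n}{192\delta^2}\Bigr)\le\frac1{6|X|}.$$

By a union bound, the returned vector is $\epsilon$-optimal with probability at least $5/6$. Stopping at six times the bound on the expected number of evaluations leaves a success probability of at least $2/3$.

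For the lower bound, let $U\ge n\ge72$ and $n^{-5/2}\le\epsilon\le n^{-1/2}/1296$. Use the matrix construction with $K=\lfloor(\epsilon\sqrt n)^{-1/2}/9\rfloor$, so that $4\le K\le n/9$. Let $M\ge n/2$ be the largest multiple of four not exceeding $m$, and set all rows after the first $M$ to zero. Put $r=\lfloor\sqrt M/6\rfloor\ge\sqrt n/17$.

In the *balanced* distribution, the columns are independent random arrangements of $M/2$ entries $+1$ and $M/2$ entries $-1$. In *distribution $k$*, column $k$ instead has $M/2+r$ entries $-1$. Since $2r/(8K^2)\ge(81/68)\epsilon n$, Property 1 shows that a correct answer under distribution $k$ names column $k$.

By symmetry, we may regard each column as a random sequence whose next term is supplied whenever a new entry of that column is revealed. Suppose that $i<M/4$ terms of column $k$ have been supplied. In the balanced distribution, the next term is $-1$ with some probability $p\in[\frac13,\frac23]$. In distribution $k$, this probability is $p+r/(M-i)$. The relative entropy of the second law with respect to the first is at most

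$$\frac{(r/(M-i))^2}{p(1-p)}\le\frac{8r^2}{M^2}.$$

By the chain rule and Pinsker's inequality, the two laws of the first $M/4$ terms have total variation distance at most $r/\sqrt M\le1/6$.

Let $A_k$ be the event that the algorithm names column $k$ or reveals more than $M/4$ of its entries. This event depends on column $k$ only through its first $M/4$ terms. It has probability at least $2/3$ under distribution $k$, and hence at least $1/2$ under the balanced distribution. With $q$ evaluations, at most $2+8q/M$ of the events $A_0,\dots,A_K$ occur. Therefore $q\ge M(K-3)/16=\Omega(n^{3/4}/\sqrt\epsilon)$. Together, the two bounds give our last theorem.

**Theorem 5.** *Under Assumption 1, let $U\ge n\ge72$ and $n^{-5/2}\le\epsilon\le n^{-1/2}/1296$. Every randomized algorithm for finding an $\epsilon$-optimal solution needs $\Omega(n^{3/4}/\sqrt\epsilon)$ evaluations, and*

$$O\Bigl(n\log n\log U+\frac{n^{3/4}}{\sqrt\epsilon}\,(\log n\log U)^{1/4}\Bigr)$$

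*evaluations suffice.*

For example, let $U\ge n$ be polynomial in $n$, and allow a total error of one. Under Assumption 1, the deterministic evaluation complexity is $\Theta(n^{3/2})$ and the randomized complexity is $n^{5/4+o(1)}$. The chain problem with the same costs is solved exactly with $O(n\log n)$ evaluations.
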